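# Limits of Convex Adversarial Training for Polynomial Activation Networks under $\ell_p$ Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of a two-layer network with a degree-two activation is a semidefinite program (SDP) when the attacker is confined to an $\ell_2$ ball. We show that no other $\ell_p$ norm allows this. For every $p\ne2$ and every input dimension $d\ge6$, we construct a dataset on which $\ell_p$ adversarial training has no exact SDP formulation of any size. We also bound the cost of approximation in large fixed dimension. For $1<p<2$ and $3<p<\infty$, the smallest SDP with error $\epsilon$ has size $\epsilon^{-\Theta(d)}$, so listing a grid of perturbations is optimal up to a factor in the exponent that depends only on $p$. For $2<p\le3$ the size is $\epsilon^{-\Omega(\sqrt d)}$. All bounds are unconditional. Along the way we prove a converse to the S-procedure: in dimension at least five, nonnegativity of a quadratic on the $\ell_p$ ball is semidefinite representable only for $p=2$.

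## 1 Introduction

Adversarial training fits a model to the worst perturbation of each training example, and this inner optimization is usually solved heuristically. Two-layer networks with degree-two activations are an exception. Bartan & Pilanci (2021) wrote their standard training problem as an SDP, and Kuelbs, Lall & Pilanci (2024) added the S-procedure to obtain an exact SDP for adversarial training.

That program assumes $\ell_2$ perturbations, although the resulting models are evaluated against $\ell_\infty$ attacks. It is natural to ask whether a larger SDP could handle other norms. The $\ell_p$ ball itself is no obstacle, since it is semidefinite representable for every rational $p$.

Known results leave this open. Awasthi et al. (2019) give an approximation algorithm and hardness results for $\ell_\infty$-robust learning of quadratic classifiers. Such hardness results, like the SDP lower bounds of Lee et al. (2015), concern growing dimension and permit a finite SDP for each $d$. In fixed dimension, Scheiderer (2018) showed that nonnegative quartics have no semidefinite representation, and Bodirsky et al. (2022) showed the same for quadratics on a simplex. The latter result applies to the polyhedral balls $p\in\{1,\infty\}$. We know of no earlier result of this kind for quadratics on $\ell_p$ balls with rational $1<p<\infty$, or for the training problem itself.

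### 1.1 Contributions

We prove (1) that $\ell_2$ is the only $\ell_p$ norm with an exact SDP for adversarial training once $d\ge6$, (2) that it is the only one with a semidefinite analogue of the S-procedure once $d\ge5$, and (3) lower bounds for approximate formulations, whose exponent has the optimal order in $d$ for $p\in(1,2)\cup(3,\infty)$. The bounds apply to SDPs that reproduce only the optimal value, however they represent the network.

### 1.2 Paper Organization & Notation

Section 2 reviews the $\ell_2$ case and defines a formulation. Section 3 states our results, and Section 4 concludes. Appendix A proves the main theorem, Appendix B proves the lemmas used there, and Appendix C gives upper bounds for comparison.

**Notation:** We write $[k]=\{1,\dots,k\}$ and $\mathcal S^N_+$ for the positive semidefinite $N\times N$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$. The Euclidean norm is $|\cdot|$, and $B_p^d$ is the unit $\ell_p$ ball. A *quadratic* is a polynomial of degree at most two, and its norm is that of its coefficient vector. A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. We put $c_k=\binom pk$ for $k=2,3,4$. The constants $C,c>0$, and those hidden in $O(\cdot)$, may depend on the dimension, $p$, the radius, the activation and the dataset. Auxiliary letters are local to each subsection.

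## 2 Convex Adversarial Training under $\ell_2$ Attacks

### 2.1 Polynomial Activation Networks

Fix $\sigma(x)=\sigma_2x^2+\sigma_1x+\sigma_0$ with $\sigma_2\sigma_1\ne0$. A network, of any finite width, is
$$f(x)=\sum_j\sigma(x^Tu_j)\alpha_j,\qquad |u_j|=1 .$$
For data $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[n]$, and a radius $r>0$, the worst-case scores are
$$w_i(f)=\min_{\|\Delta\|_p\le r}y_if(x_i+\Delta).$$
Given sample weights $\gamma\in[0,1]^n$ and a regularization strength $\beta>0$, the training problem is
$$\mathcal J^\star(\gamma)=\inf_f\mathcal J(f,\gamma),\qquad \mathcal J(f,\gamma)=\sum_i\gamma_i\big(1-w_i(f)\big)_++\beta\sum_j|\alpha_j|. \tag{1}$$

**Theorem 2.1 (Bartan & Pilanci (2021)).** *The pairs $(f,t)$ such that the quadratic $f$ is computed by a network with $\sum_j|\alpha_j|\le t$ form a semidefinite representable set.*

**Theorem 2.2 (Kuelbs et al. (2024)).** *For $p=2$, problem (1) has the same optimal value as an SDP with $n+2$ blocks of order $d+1$ and $3n$ scalar inequalities. Its objective is linear in $(\gamma,\beta)$, and its constraints depend on neither.*

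This is their main theorem, applied to the weighted hinge loss.

### 2.2 Semidefinite Formulations

A *formulation of size $N$* is a program
$$\underset{\zeta}{\text{minimize}}\ \ \phi(\zeta,\gamma)\qquad\text{subject to}\ \ \mathcal L(\zeta)\succeq0. \tag{2}$$
Here $\mathcal L$ is an affine map into the symmetric $N\times N$ matrices, and $\phi$ is affine in $\zeta$ and affine in $\gamma$. Both may depend arbitrarily on the dataset, $p$, $r$ and $\beta$. The formulation has *error $\epsilon$* if its optimal value is within $\epsilon$ of $\mathcal J^\star(\gamma)$ for all $\gamma\in[0,1]^n$.

Some part of the objective must vary in such a definition, since a single number is the value of a trivial program. We let only the sample weights vary.

Let $N(\epsilon)$ be the least $N$ such that, for each $\beta\in[\epsilon,1]$, there is a formulation of size $N$ and error $\epsilon$. An exact SDP of the kind in Theorem 2.2 keeps $N(\epsilon)$ bounded. In particular, $N(\epsilon)\le(n+2)(d+1)+3n$ when $p=2$.

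## 3 Convex Adversarial Training under $\ell_p$ Attacks

### 3.1 Exact and Approximate Formulations

**Theorem 3.1 (Our Result).** *There are absolute constants $c_0,d_0>0$ with the following property. Let $d\ge6$, $r>0$ and $1\le p\le\infty$ with $p\ne2$. Then there is a dataset of $n=(d+1)(d+2)+1$ examples in $\mathbb R^d$ for which:*

*(a) $N(\epsilon)\to\infty$ as $\epsilon\to0$. In particular, Theorem 2.2 has no analogue of any size.*

*(b) If $p\in(1,2)\cup(3,\infty)$ and $d\ge d_0$, then $N(\epsilon)\ge\epsilon^{-c_0d/p}$ for all small $\epsilon$.*

*(c) If $p\in(2,3]$ and $d\ge d_0$, then $N(\epsilon)\ge\epsilon^{-c_0\sqrt d}$ for all small $\epsilon$.*

The dataset does not depend on $\epsilon$. Replacing the ball by a grid gives $N(\epsilon)=O(\epsilon^{-2d})$ for every dataset, so the exponent in (b) has the right order in $d$. The values $p=1,\infty$ must be excluded from (b), because $N(\epsilon)$ is then polylogarithmic. Appendix C proves both upper bounds.

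The proof of (a) also gives a statement that does not involve networks.

**Theorem 3.2.** *For $d\ge5$ and $1\le p\le\infty$, the cone of quadratics that are nonnegative on $B_p^d$ is semidefinite representable if and only if $p=2$.*

The cases $p=1,\infty$ of Theorem 3.2 follow directly from Bodirsky et al. (2022). Both theorems are proved in Appendix A.

### 3.2 Proof Ideas and Earlier Techniques

The dataset contains pairs of touching balls with opposite labels. Their worst-case scores record the values of the network at the touching points, so any formulation yields a factorization of the nonnegative quadratics on a section of the ball.

For $1<p<\infty$ and $p\ne2$, the $\ell_p$ sphere differs from every quadric at third order. This lets quadratics imitate certain quartics near a boundary point. In dimension five we find a positive quartic of this kind that is not a sum of squares. In high dimension we imitate quartics on many independent planes at once.

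Three tools come from earlier work:

- The passage from an SDP to a factorization follows Gouveia et al. (2013), and the rescaling of factors is in the spirit of Briët et al. (2013).
- The local sum-of-squares obstruction is due to Scheiderer (2018), and we use it as Fawzi (2019) does.
- Turning sum-of-squares degree into a bound on SDP size is the strategy of Lee et al. (2015). Kothari & Lin (2026) recently obtained exponential bounds of this kind for constraint satisfaction. We prove the version we need (Lemma A.8) and claim no novelty for it.

The new ingredients are the dataset, the quartic of Lemma A.4 and the embedding of Proposition A.6.

## 4 Conclusion

Among the $\ell_p$ norms, the exact SDP for adversarial training exists only at $p=2$. In large fixed dimension, moving $p$ slightly below 2 changes the required size from a constant to $\epsilon^{-\Theta(d)}$.

Our bounds are worst-case statements about formulations of type (2), and they use weak regularization. They do not exclude other algorithms, and we have not optimized $c_0$ or $d_0$. For $2<p\le3$ we have not closed the gap between the exponents $\sqrt d$ and $d$. We also leave open the remaining small dimensions, and whether every smooth non-ellipsoidal perturbation set fails in high dimension.

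## A Proof of the Main Theorem

Subsection A.1 reduces training to a factorization problem. Subsection A.2 proves Theorem 3.1(a) and Theorem 3.2. Subsections A.3 and A.4 prove parts (b) and (c).

For a compact set $K$, let $\mathcal P(K)$ be the set of quadratics of norm at most one that are nonnegative on $K$. Let $\operatorname{rk}(K,\epsilon)$ be the least $N$ for which there are maps $F:\mathcal P(K)\to\mathcal S_+^N$ and $X:K\to\mathcal S_+^N$ with
$$|\langle F(g),X(x)\rangle-g(x)|\le\epsilon\qquad\forall g\in\mathcal P(K),\ x\in K .$$
By scaling, a nonnegative quadratic of norm $M$ is then represented with error $M\epsilon$. A fixed affine isomorphism of $K$ changes $\epsilon$ only by a constant factor. Throughout, $0<\epsilon\le1$.

**Lemma A.1 (Normalization).** *If $\operatorname{rk}(K,\epsilon)\le N$, there is a factorization of size $N$ and error $2\epsilon$ in which $X$ is Borel, $\operatorname{Tr}X\le N$ and $\operatorname{Tr}F\le C$.*

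**Lemma A.2 (Sections).** *Let $K$ be compact and convex, and let $\mathcal A$ be an affine subspace meeting $K$. Suppose that, for some $\Gamma\ge1$,*
$$\operatorname{dist}(x,K\cap\mathcal A)\le\Gamma\operatorname{dist}(x,\mathcal A)\qquad\forall x\in K. \tag{3}$$
*Then $\operatorname{rk}(K\cap\mathcal A,C\Gamma\sqrt\epsilon)\le\operatorname{rk}(K,\epsilon)$, where $C$ depends only on $K$. Condition (3) holds for some $\Gamma$ if $K$ is a polytope. It holds with $\Gamma=1+\operatorname{diam}K/\varrho$ if $K$ contains a Euclidean ball of radius $\varrho$ centered on $\mathcal A$.*

**Proofs:** See Appendix B.1.

### A.1 Reduction: from training to quadratics on a section

The neurons $\pm u$ give
$$\sigma(x^Tu)+\sigma(-x^Tu)=2\sigma_2(x^Tu)^2+2\sigma_0,\qquad \sigma(x^Tu)-\sigma(-x^Tu)=2\sigma_1x^Tu.$$
Hence every quadratic of bounded norm is, up to an additive constant, a network with $\sum_j|\alpha_j|=O(1)$. This property survives rescaling of the inputs, so we take $r=1$.

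Let $B=B_p^d$. We choose a point $e\in B$, a linear form $\ell$, a level $\tau$ and an exponent $\bar p$:

- For $p<\infty$, let $e$ be the last basis vector, $\ell$ the last coordinate, $\tau=0$ and $\bar p=\max\{p,2\}$.
- For $p=\infty$, let $e=\mathbf 1$, $\ell(x)=\mathbf 1^Tx$, $\tau=d-1$ and $\bar p=2$.

The section $K=B\cap\{\ell=\tau\}$ is $B_p^{d-1}$ in the first case and a simplex with $d$ vertices in the second. In both cases
$$c\,|e-\Delta|^{\bar p}\le\ell(e-\Delta)\le2\ell(e)\qquad\forall\Delta\in B. \tag{4}$$
For $p<\infty$ this follows from $\sum_{i<d}|\Delta_i|^p\le1-|\Delta_d|^p\le p(1-\Delta_d)$. For $p=\infty$ it follows from $\ell(e-\Delta)=\|e-\Delta\|_1$.

Choose $\binom{d+2}2$ points $z_k$ in the half-space $\ell\ge\tau+2\ell(e)$ whose values determine a quadratic. Thus $f(x)=\sum_kL_k(x)f(z_k)$ for every quadratic $f$, where the $L_k$ are the Lagrange polynomials. **The dataset** consists of $(0,+1)$ and, for each $k$, the examples $(z_k+e,+1)$ and $(z_k-e,-1)$. Call their worst-case scores $w_0$, $w_k^+$ and $w_k^-$.

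**Proposition A.3.** *For this dataset, $\operatorname{rk}(K,C\epsilon^{1/\bar p})\le N(\epsilon)+2n+3$.*

**Proof:** Take a formulation of size $N=N(\epsilon)$ and error $\epsilon$ for $\beta=\epsilon$.

*Step 1: the suboptimality factors.* Fix a network $f$. For every $\gamma$, the infimum of $\phi(\zeta,\gamma)-\mathcal J(f,\gamma)$ over feasible $\zeta$ is at most $\epsilon$. By the minimax theorem, there is a feasible $\zeta_f$ for which this difference is at most $2\epsilon$ on the whole cube. Write
$$\mathcal J(f,\gamma)-\mathcal J^\star(\gamma)+3\epsilon=\big[\phi(\zeta_f,\gamma)-\mathcal J^\star(\gamma)+\epsilon\big]+\big[\mathcal J(f,\gamma)-\phi(\zeta_f,\gamma)+2\epsilon\big]. \tag{5}$$
The function $\phi(\cdot,\gamma)-\mathcal J^\star(\gamma)+\epsilon$ is nonnegative on the feasible set. By Lemma B.1, the first bracket is therefore $\langle F_\gamma,\mathcal L(\zeta_f)\rangle+\mu_\gamma$ with $F_\gamma\succeq0$ and $\mu_\gamma\ge0$.

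The second bracket is affine in $\gamma$ and nonnegative on the cube, so it is a nonnegative combination of the functions $1$, $\gamma_i$ and $1-\gamma_i$. Hence (5) is an inner product of two matrices in $\mathcal S_+^{N+2n+2}$, one depending on $f$ and the other on $\gamma$.

*Step 2: sample weights for a point $x\in K$.* Give the three kinds of examples the weights $\kappa$, $\kappa(-L_k(x))_+$ and $\kappa(L_k(x))_+$. The constant $\kappa>0$ is chosen so that the resulting vector $\gamma(x)$ always lies in the cube. By interpolation, $-\gamma(x)^Tw(f)=\kappa\,\Sigma(f,x)$, where
$$\Sigma(f,x)=[f(x)-w_0]+\sum_k(-L_k(x))_+[f(z_k)-w_k^+]+\sum_k(L_k(x))_+[-f(z_k)-w_k^-].$$
Each bracket is nonnegative, because $x\in B$ and $z_k$ lies in both balls $z_k\pm e+B$. Each bracket is also unchanged when a constant is added to $f$.

It follows that $\mathcal J^\star(\gamma(x))=\mathbf 1^T\gamma(x)$, attained by the zero network. Whenever all scores of $f$ are at most one,
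$$\mathcal J(f,\gamma(x))-\mathcal J^\star(\gamma(x))=\kappa\,\Sigma(f,x)+\epsilon\sum_j|\alpha_j|. \tag{6}$$

*Step 3: a network for $g\in\mathcal P(K)$.* Put
$$\bar g=g-\min_Kg,\qquad\lambda=\epsilon^{1-1/\bar p},\qquad f=(\ell-\tau)^2+\lambda\bar g.$$
A point of $z_k\pm e+B$ has the form $x'=z_k\pm(e-\Delta)$ with $\Delta\in B$. Let $h=\ell(e-\Delta)$ and $m=\ell(z_k)-\tau$, so that $0\le h\le m$. By (4),
$$\pm\big(f(x')-f(z_k)\big)\ge h(2m\pm h)-C\lambda|e-\Delta|\ge c|e-\Delta|^{\bar p}-C\lambda|e-\Delta|\ge-C\epsilon .$$
On $B$, condition (3) gives
$$f\ge c\operatorname{dist}(\cdot,K)^2-C\lambda\operatorname{dist}(\cdot,K)\ge-C\lambda^2\ge-C\epsilon,$$
while $\min_Kf=0$. Therefore $\Sigma(f,x)=\lambda\bar g(x)+O(\epsilon)$.

For a small constant $\kappa'>0$, the function $\kappa'f$ plus a suitable constant is a network with $\sum_j|\alpha_j|=O(1)$ and all scores at most one. By (6), expression (5) for this network and $\gamma(x)$ equals $\kappa\kappa'\lambda\bar g(x)+O(\epsilon)$. Divide by $\kappa\kappa'\lambda$, and use one more diagonal entry to add back $\min_Kg\ge0$. ∎

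### A.2 Exact formulations: the cubic term of the sphere

Write $y=(z,w)\in\mathbb C^2=\mathbb R^4$ and $H(y)=-2\operatorname{Re}(z^2\bar w+zw^2)$.

**Lemma A.4.** *There is a quadratic $q$ on $\mathbb R^4$ such that $|y|^4+H(y)+q(y)$ is strictly positive and is not a sum of squares.*

**Proof:** See Appendix B.2.

**Proposition A.5.** *Let $K$ be a simplex with at least five vertices, or $B_p^m$ with $m\ge5$ and $p\ne2$. Then $\operatorname{rk}(K,\epsilon)\to\infty$ as $\epsilon\to0$.*

**Proof:** The simplices, $B_1^m$ and $B_\infty^m$ all have a four-dimensional simplex as an affine section. By Lemma A.2, we may assume that $K$ is that simplex, or that $K=\{x\in\mathbb R^5:\sum_i|x_i|^p\le5\}$ with $1<p<\infty$.

Suppose that $\operatorname{rk}(K,\epsilon)\le N$ for all $\epsilon$. By Lemma A.1 and Tychonoff's theorem, there is an exact factorization $g(x)=\langle F(g),X(x)\rangle$ with $\operatorname{Tr}F\le C$. The cone of nonnegative quadratics is then
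$$\{g:\ \exists F\succeq0\text{ with }g(x)=\langle F,X(x)\rangle\ \ \forall x\in K\},$$
which is semidefinite representable. For the simplex, barycentric coordinates identify this cone with the $5\times5$ copositive matrices. That cone is not semidefinite representable (Bodirsky et al., 2022), so only the ball remains.

*Step 1: a smooth factor.* Consider the pairs $(x,W)\in\mathbb R^5\times\mathbb R^{N\times N}$ with $\langle F(g),WW^T\rangle=g(x)$ for all $g\in\mathcal P(K)$. They form an algebraic set. Its projection to $\mathbb R^5$ contains $K$, and it equals $K$ because $\mathcal P(K)$ contains the normalized supporting affine functions.

Hence $K$ is semialgebraic, and $W$ can be chosen as a semialgebraic function of $x\in K$. Such a function is $C^5$ on a dense open subset of the smooth part of $\partial K$ (Bochnak et al., 1998).

*Step 2: coordinates near $\mathbf 1$.* Write $x=\mathbf 1+\eta-t\mathbf 1$ with $\sum_j\eta_j=0$. Near $\mathbf 1$, the boundary is
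$$5p\,t=c_2\sum_j\eta_j^2+c_3\sum_j\eta_j^3+O(|\eta|^4).$$
Substitute $\eta_j=\kappa\operatorname{Re}(z\omega^j+w\omega^{2j})$, where $\omega=e^{2\pi i/5}$ and $\kappa=4/(2-p)$. Then
$$\sum_j\eta_j^2=\tfrac52\kappa^2|y|^2,\qquad\sum_j\eta_j^3=\tfrac{15}4\kappa^3\operatorname{Re}(z^2\bar w+zw^2).$$
After a positive rescaling of $t$, the boundary becomes $t=|y|^2+H(y)+O(|y|^4)$.

Move to a nearby boundary point around which $W$ is $C^5$. After translating, subtracting the tangent plane and normalizing the Hessian, we have affine coordinates in which $K\subset\{t\ge0\}$ and the lower boundary is
$$t=\varphi(y)=|y|^2+H'(y)+O(|y|^4).$$
The cubic form $H'$ is as close to $H$ as we like. Sums of squares of bounded degree form a closed cone. By Lemma A.4, we may therefore assume that $P=|y|^4+H'+q$ is not a sum of squares and satisfies $P\ge c(1+|y|^4)$.

*Step 3: quadratics that imitate $P$.* For small $\delta>0$, let
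$$g_\delta(y,t)=t^2+\delta(t-|y|^2)+\delta^4q(y/\delta).$$
This is a quadratic of bounded norm, and
$$g_\delta(y,\varphi(y))=\delta^4P(y/\delta)+O\big((|y|+\delta)|y|^4\big). \tag{7}$$
There is a fixed $\varrho>0$ such that (7) is nonnegative for $|y|\le\varrho$ and small $\delta$. Since $g_\delta$ increases with $t\ge0$, it is nonnegative on $K\cap\{|y|\le\varrho\}$. On the rest of $K$, strict convexity bounds $t$ away from zero, and $g_\delta=t^2+O(\delta)$. Thus $g_\delta\ge0$ on $K$.

Consequently $g_\delta(y,\varphi(y))=\|F_\delta^{1/2}W(y)\|_F^2$ with $\operatorname{Tr}F_\delta\le C$. Let $\tilde W$ be the Taylor polynomial of $W$ of degree four at $y=0$. By (7),
$$\delta^{-4}\|F_\delta^{1/2}\tilde W(\delta y)\|_F^2=P(y)+O(\delta)\qquad\text{uniformly for }|y|\le1.$$
The left side is a sum of squares of degree at most eight. Letting $\delta\to0$ makes $P$ a sum of squares, a contradiction. ∎

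Propositions A.3 and A.5 prove **Theorem 3.1(a)**.

For **Theorem 3.2**, the case $p=2$ is the S-procedure. Suppose the cone were semidefinite representable for some other $p$. Applying Lemma B.1 to the functionals $g\mapsto g(x)$, $x\in B_p^d$, would give an exact factorization. This contradicts Proposition A.5. ∎

### A.3 Approximate formulations: embedding squares in the ball

For vectors in $\mathbb R^J$, products and powers are taken entrywise, and $\mathbb E$ denotes the average of the entries. For a nonzero subspace $U\subset\mathbb R^J$, let
$$V_U=\{(a,a^2):a\in U,\ \mathbb Ea^2=1\}\subset\mathbb R^{2J}.$$

**Proposition A.6.** *Let $1<p<\infty$, $p\ne2$ and $2J\le d-1$. Suppose that $c_4>0$, or that $\mathbb Ea^4$ is a constant multiple of $(\mathbb Ea^2)^2$ on $U$. Then, for small $\epsilon$,*
$$\operatorname{rk}(V_U,C\epsilon^{1/28})\le\operatorname{rk}(B_p^{d-1},\epsilon).$$

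**Proof:** Put $\rho=\epsilon^{1/14}$. For $a\in U$ and $v\in\mathbb R^J$ with $\mathbb Ev=0$, define $x^\pm=\mathbf 1\pm\rho a+\rho^2v$. Let $\Phi(a,v)$ be the average of the $2J$ numbers $|x_j^\pm|^p$, and let $K_\rho$ be the set of such points $(x^+,x^-)$ with $\Phi\le1+c_2\rho^2$.

Up to a scale factor bounded above and below, $K_\rho$ is an affine section of $B_p^{d-1}$. The point $a=v=0$ is at distance at least $c\rho^2$ from the boundary of the ball. Lemma A.2 gives
$$\operatorname{rk}(K_\rho,C\rho^5)\le\operatorname{rk}(B_p^{d-1},\epsilon). \tag{8}$$

*Step 1: expansion.* The convex function $|1+s|^p-1-ps$ is nonnegative and is asymptotic to $c_2s^2$ at zero. On $K_\rho$, its average over the values $s=x_j^\pm-1$ is at most $c_2\rho^2$. Hence $|a|\le C$ and $|v|\le C/\rho$ on $K_\rho$.

Write $m=\mathbb Ea^2$ and $h=a^2-m\mathbf 1$. In the range just found, Taylor's formula gives
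$$\Phi=1+c_2\rho^2m+\rho^4\big[c_2\mathbb Ev^2+3c_3\mathbb Evh+c_4\mathbb Ea^4\big]+O\big(\rho^5(1+\mathbb Ev^2)\big).$$
Under either hypothesis, there are constants $A>0$ and $A'$ with
$$c_4\mathbb Ea^4=A\,\mathbb Eh^2+A'm^2\qquad\text{on }U.$$
If $c_4>0$, take $A=A'=c_4$. Otherwise both $\mathbb Ea^4$ and $\mathbb Eh^2$ are multiples of $m^2$, and we take $A=1$.

Set $\theta=-3c_3/(2A)$, which is nonzero because $p\ne1,2$. Set $e=h-\theta v$ and $A''=c_2-A\theta^2$. The bracket above equals $A\,\mathbb Ee^2+A'm^2+A''\mathbb Ev^2$, and $|v|\le C(1+|e|)$. The scaled slack $D=\rho^{-4}(1+c_2\rho^2-\Phi)$ is nonnegative on $K_\rho$ and satisfies
$$D=c_2\rho^{-2}(1-m)-A\,\mathbb Ee^2-A'm^2-A''\mathbb Ev^2+O\big(\rho(1+\mathbb Ee^2)\big). \tag{9}$$

*Step 2: a quadratic penalty.* By (9), on $K_\rho$ we have
$$|1-m|\le C\rho^2(1+D+\mathbb Ee^2). \tag{10}$$
Let $Q=c_2\rho^{-2}(1-m)-A'-A''\mathbb Ev^2$, a quadratic in $(a,v)$. Since $m$ is bounded, (9) and (10) give
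$$Q=D+A\,\mathbb Ee^2+O\big(\rho(1+D+\mathbb Ee^2)\big). \tag{11}$$
For a suitable $C$ and small $\rho$, the quadratic $\Pi=Q+C\rho$ therefore satisfies $\Pi\ge\rho+\frac12(D+A\,\mathbb Ee^2)$ on $K_\rho$.

Define the affine map
$$\pi(a,v)=(a,\ \mathbf 1+\theta v)=\big(a,\ a^2+(1-m)\mathbf 1-e\big).$$
Normalizing $a$ and using (10), we obtain
$$\operatorname{dist}(\pi,V_U)^2\le C\big(|1-m|+\mathbb Ee^2\big)\le C\,\Pi\qquad\text{on }K_\rho. \tag{12}$$

Conversely, let $\nu=(\bar a,\bar a^2)\in V_U$. Take $v=(\bar a^2-\mathbf 1)/\theta$ and $a=\lambda\bar a$. By (9) and continuity, $D=0$ for some $\lambda\in[0,2]$, and this $\lambda$ is $1+O(\rho^2)$. Call the resulting point $x_\nu\in K_\rho$. There $e=O(\rho^2)$ and $\pi=\nu+O(\rho^2)$, and (11) gives $\Pi=O(\rho)$.

*Step 3: transfer.* Let $g\in\mathcal P(V_U)$. By (12) and $\Pi\ge\rho$,
$$g\circ\pi\ge-C(\sqrt\Pi+\Pi)\ge-C_1\Pi/\sqrt\rho\qquad\text{on }K_\rho.$$
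So $G=g\circ\pi+C_1\Pi/\sqrt\rho$ is nonnegative on $K_\rho$, and $G(x_\nu)=g(\nu)+O(\sqrt\rho)$.

Substituting $a=(x^+-x^-)/(2\rho)$ and $v=(x^++x^--2\cdot\mathbf 1)/(2\rho^2)$ shows that $G$ is a quadratic of norm $O(\rho^{-9/2})$ in $x^\pm$. The factorization in (8) thus represents $G(x_\nu)$, and hence $g(\nu)$, with error $O(\sqrt\rho)=O(\epsilon^{1/28})$. ∎

### A.4 Approximate formulations: the lower bound

We say that $U$ *carries $k$ planes* if $\dim U>2k$ and there are linearly independent linear forms $s_1,t_1,\dots,s_k,t_k$ on $U$ such that each of $s_i^2$, $s_it_i$ and $t_i^2$ is a linear combination of $a_1^2,\dots,a_J^2$ on $U$. We encode one bit in each plane by a choice between two nearby parallel segments.

**Theorem A.7 (Grigoriev (2001); Laurent (2003)).** *For odd $k\ge3$, there is a linear functional $\tilde{\mathbb E}$ on functions on $\{0,1\}^k$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}(\sum_iy_i-k/2)^2=0$, and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le(k-1)/2$.*

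Let $\Omega=[0,1]\times[0,3]$ and $0<\delta\le1$. For $b\in[0,1]^2$ and $y\in\{0,1\}$, define the average over a segment
$$R_b^yh=\int_0^1h(s,\ b_1s+b_2+\delta y)\,ds .$$

**Lemma A.8.** *Let $X:\Omega^k\to\mathcal S_+^N$ be bounded and Borel. There are $b^1,\dots,b^k\in[0,1]^2$ and a positive semidefinite block matrix $G=(G_{S,T})_{S,T\subseteq[k]}$ with $\|G\|_F\le5^k\big(\int\|X\|_F^2\big)^{1/2}$ such that, for all $y\in\{0,1\}^k$,*
$$(R_{b^1}^{y_1}\otimes\dots\otimes R_{b^k}^{y_k})X=\sum_{S,T}\delta^{(|S|+|T|)/4}\,y^Sy^TG_{S,T}.$$
*Here $y^S=\prod_{i\in S}y_i$, and likewise for the set $T$.*

**Proof:** See Appendix B.3.

**Proposition A.9.** *If $U$ carries $k$ planes, with $k\ge3$ odd, then $\operatorname{rk}(V_U,\epsilon)\ge c\,\epsilon^{-(k-31)/32}$ for small $\epsilon$.*

**Proof:** Since $\dim U>2k$, we may scale the forms so that the map $(s_i,t_i)_{i\le k}:V_U\to\mathbb R^{2k}$ has a continuous right inverse on $\Omega^k$. Take a factorization of size $N=\operatorname{rk}(V_U,\epsilon)$, normalized as in Lemma A.1. Regard $X$ as a function on $\Omega^k$ and apply Lemma A.8, so that $\|G\|_F\le CN$.

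Let $q(Y)=(\sum_iY_i-k/2)^2-\frac18$. It is at least $-\frac18$ everywhere, and it is positive near $\{0,1\}^k$ because $k$ is odd. For a large constant $M$, the polynomial
$$P(Y)=q(Y)+M\sum_iY_i^2(1-Y_i)^2$$
is therefore nonnegative on $\mathbb R^k$.

Substitute $Y_i=(t_i-b^i_1s_i-b^i_2)/\delta$. On $V_U$, both $\delta Y_i$ and $\delta^2Y_i(1-Y_i)$ are affine functions of $(a,a^2)$ with bounded coefficients. Thus $\delta^4P(Y)$ is a nonnegative quadratic on $V_U$ of bounded norm. Let $F$ be its factor, so that $\operatorname{Tr}F\le C$.

On the product of segments indexed by $y\in\{0,1\}^k$ we have $Y=y$. Averaging the factorization over this product gives
$$\sum_{S,T}\delta^{(|S|+|T|)/4}y^Sy^T\operatorname{Tr}(FG_{S,T})=\delta^4q(y)+O(\epsilon).$$
The matrix $(\operatorname{Tr}(FG_{S,T}))_{S,T}$ is positive semidefinite with entries $O(N)$. The terms with $|S|,|T|\le(k-1)/2$ therefore form a sum of squares of polynomials of degree at most $(k-1)/2$. The remaining terms are $O(N\delta^{(k+1)/8})$. Applying $\tilde{\mathbb E}$ yields
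$$-CN\delta^{(k+1)/8}\le-\delta^4/8+C\epsilon .$$
Choosing $\delta^4=16C\epsilon$ proves the claim. ∎

Suppose now that $U$ carries $k$ planes, with $k$ odd, and satisfies the hypotheses of Proposition A.6. Propositions A.3, A.6 and A.9 combine to give
$$N(\epsilon)+2n+3\ \ge\ c\,\epsilon^{-(k-31)/(896\,\bar p)}. \tag{13}$$
It remains to choose $U$.

**Proof of Theorem 3.1(b):** For these $p$, we have $c_4=p(p-1)(p-2)(p-3)/24>0$. Let $k$ be the largest odd integer with $6k+3\le d$, and let $J=3k+1$. The subspace
$$U=\{(a_0,\ s_1,t_1,s_1+t_1,\ \dots,\ s_k,t_k,s_k+t_k)\}$$
carries $k$ planes, and $2J\le d-1$. Since $k\ge d/6-3$ and $\bar p\le2p$, the claim follows from (13). ∎

**Proof of Theorem 3.1(c):** Let $m$ be the largest power of four with $(m+1)^2\le d$. There are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$ (Calderbank et al., 1997). Let $\xi_1,\dots,\xi_J$ be all these vectors, so that $2J=m(m+2)\le d-1$. Put $U=\{(\xi_j^Tu)_j:u\in\mathbb R^m\}$.

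The squared distance between the tensor $\frac1J\sum_j\xi_j^{\otimes4}$ and the average of $\xi^{\otimes4}$ over the unit sphere is
$$\frac1{J^2}\sum_{i,j}(\xi_i^T\xi_j)^4-\frac3{m(m+2)}=\frac{3}{2J}-\frac3{m(m+2)}=0 .$$
Hence $\mathbb Ea^4=\kappa|u|^4$ for some $\kappa>0$, while $\mathbb Ea^2=|u|^2/m$. So Proposition A.6 applies.

Taking Hessians in the identity for $\mathbb Ea^4$ gives
$$\frac3J\sum_ja_j^2\,\xi_j\xi_j^T=\kappa\big(|u|^2I+2uu^T\big).$$
Every quadratic form in $u$ is thus a linear combination of the $a_j^2$. Hence $U$ carries $k=m/2-1$ planes. This $k$ is odd and $m>(\sqrt d-1)/4$, so (13) proves the claim. ∎

## B Proofs of Useful Lemmas

### B.1 Duality, Normalization and Sections

**Lemma B.1.** *Let $\psi$ be an affine function that is nonnegative on a nonempty set $\{\zeta:\mathcal L(\zeta)\succeq0\}$. Then $\psi=\langle F,\mathcal L\rangle+\mu$ on that set, for some $F\succeq0$ and $\mu\ge0$.*

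**Proof:** Let $E$ be the range of a feasible matrix $\mathcal L(\zeta)$ of maximal rank. Averaging with this matrix shows that every feasible matrix has range inside $E$. Restrict $\zeta$ to the affine space on which $\mathcal L(\zeta)$ has range inside $E$, and compress $\mathcal L$ to $E$. The problem of minimizing $\psi$ is now strictly feasible and bounded below. Its dual optimum is attained and supplies $F$, with $\mu=\inf\psi$. ∎

**Proof of Lemma A.1:** The elements of $\mathcal P(K)$ are uniformly Lipschitz on $K$. Rounding $x$ to a fine finite net therefore makes $X$ Borel with finitely many values, and raises the error to at most $2\epsilon$.

Compress all matrices to the span of the ranges of these values. Let $\bar X$ maximize the determinant over their convex hull. Replace $X$ by $\bar X^{-1/2}X\bar X^{-1/2}$ and $F$ by $\bar X^{1/2}F\bar X^{1/2}$. This preserves inner products and makes $\bar X=I$.

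First-order optimality gives $\operatorname{Tr}(X(x)-I)\le0$, so $\operatorname{Tr}X\le N$. Also $\operatorname{Tr}F(g)=\langle F(g),\bar X\rangle\le\max_Kg+2\epsilon\le C$. Finally, pad with zeros to restore the size $N$. ∎

**Proof of Lemma A.2:** Let $g\in\mathcal P(K\cap\mathcal A)$. By (3), $g\ge-C\Gamma\operatorname{dist}(\cdot,\mathcal A)$ on $K$. Hence
$$g+C\Gamma\big(\sqrt\epsilon+\operatorname{dist}(\cdot,\mathcal A)^2/\sqrt\epsilon\big)$$
is a nonnegative quadratic on $K$. It has norm $O(\Gamma/\sqrt\epsilon)$ and equals $g+C\Gamma\sqrt\epsilon$ on $\mathcal A$. This proves the first claim.

For polytopes, (3) is the error bound of Hoffman (1952). In the other case, let $x_0$ be the center of the ball, let $x'$ be the projection of $x$ onto $\mathcal A$, and suppose that $h=|x-x'|>0$. The point $(\varrho x'+hx_0)/(\varrho+h)$ lies in $\mathcal A$. It also lies in $K$, being a convex combination of $x$ and $x_0+\varrho(x'-x)/h$. Its distance from $x'$ is at most $h\operatorname{diam}K/\varrho$. ∎

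### B.2 Proof of Lemma A.4

We tune a quartic until it has two orbits of minimizers, and then show that a sum of squares cannot vanish on both.

*Two minimizers.* Let $P=|y|^4+H+\lambda|z|^2-\mu|w|^2$. With $s=|z|$ and $t=|w|$, we have $P\ge\psi(s,t)$, where
$$\begin{aligned}\psi&=(s^2+t^2)^2-2st(s+t)+\lambda s^2-\mu t^2\\&=(s-t^2)^2+s^2\big(\lambda-\tfrac32+2(t-\tfrac12)^2+s^2\big)-\mu t^2 .\end{aligned}$$
Equality holds when $z$ and $w$ are real and nonnegative. Let $m_-$ and $m_+$ be the minima of $\psi$ over the parts $t\le\frac18$ and $t\ge\frac18$ of the quadrant $s,t\ge0$. They are continuous in $(\lambda,\mu)$.

First take $\mu=0$ and $\lambda\in[\frac54,\frac32]$. For $t\le\frac18$ we have $\psi\ge(s-t^2)^2+s^2/32$. So $m_-=0$, and $\psi$ is bounded away from zero on the line $t=\frac18$. At $\lambda=\frac54$ we have $m_+\le\psi(\frac14,\frac12)<0$, and at $\lambda=\frac32$ we have $m_+>0$.

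Fix $\mu>0$ so small that $\psi$ stays positive on that line and $m_+-m_-$ still changes sign. Choose $\lambda$ with $m_-=m_+=m$. Since $\psi(0,t)=t^4-\mu t^2$, we have $m<0$. Thus $\psi$ has two distinct minimizers, one on each side of the line. Both have $s,t>0$, because $\psi(s,0)\ge0$ and $\partial_s\psi(0,t)=-2t^2$.

*No sum of squares.* Suppose that $P-m$ is a sum of squares of real quadratics. The rotation $(z,w)\mapsto(\omega z,\omega^2w)$, with $\omega=e^{2\pi i/5}$, preserves $P$. Its eigenspaces on complex quadratics are the spans of
$$\{1,|z|^2,|w|^2\},\qquad\{z,\bar w^2,\bar zw\},\qquad\{w,z^2,\bar z\bar w\},$$
and the conjugates of the last two.

Each squared quadratic vanishes on the orbits of both minimizers. So each of its eigencomponents vanishes at both minimizers. The vectors $(s,t^2,st)$ at the two minimizers are not proportional, and neither are the vectors $(t,s^2,st)$. In each of the last two spans, the components are therefore multiples of a single polynomial with real coefficients.

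Averaging over the rotation gives
$$P-m=R(|z|^2,|w|^2)+|A_1z+A_2\bar w^2+A_3\bar zw|^2+|B_1w+B_2z^2+B_3\bar z\bar w|^2,$$
where $R$ is a polynomial, the $A_i,B_i$ are real, and the last two terms vanish at both minimizers. Comparing the coefficients of $z\bar w^3$, $z^3w$, $zw^2$ and $z^2\bar w$ yields
$$A_2A_3=B_2B_3=0,\qquad A_1A_2+B_1B_3=-1,\qquad A_1A_3+B_1B_2=-1 .$$
Only two cases are possible:

- $A_3=B_3=0$ and $A_1A_2=B_1B_2=-1$. Then the two minimizers have the same values of $s/t^2$ and $t/s^2$.
- $A_2=B_2=0$ and $A_1A_3=B_1B_3=-1$. Then they have the same values of $t$ and $s$.

In both cases the minimizers coincide, a contradiction. So $P-m$ is nonnegative and is not a sum of squares. Since the cone of sums of squares is closed, adding a small positive constant completes the proof. ∎

### B.3 Proof of Lemma A.8

*Two scalar estimates.* For bounded Borel $h$ on $\Omega$,
$$\int_{[0,1]^2}|R_b^0h|^2\,db\le\|h\|_{L^2}^2,\qquad\int_{[0,1]^2}|R_b^1h-R_b^0h|^2\,db\le4\pi\delta\|h\|_{L^2}^2. \tag{14}$$
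The first follows from the Cauchy–Schwarz inequality.

For the second, extend $h$ by zero and let $b$ range over $\mathbb R^2$. The Fourier transform of $R_b^0h$ in $b_2$ is $\hat h(-b_1\eta,\eta)$. By Plancherel's theorem, the integral over $\mathbb R^2$ equals
$$\iint|e^{2\pi i\delta\eta}-1|^2\,|\hat h(\xi,\eta)|^2\,\frac{d\xi\,d\eta}{|\eta|}.$$
Now use $|e^{2\pi i\delta\eta}-1|^2\le4\pi\delta|\eta|$. Applied entrywise, (14) also holds for matrix-valued functions with the Frobenius norm.

*A matrix inequality.* For $A,B\succeq0$ we have the following special case of Ando (1988):
$$\|(\sqrt A-\sqrt B)^2\|_F\le\|A-B\|_F. \tag{15}$$
Indeed, if $v$ is a unit eigenvector of $\sqrt A-\sqrt B$ with eigenvalue $t$, then
$$|v^T(A-B)v|=|t|\,v^T(\sqrt A+\sqrt B)v\ge t^2.$$
Square this and sum over an orthonormal eigenbasis.

*Removing one plane.* Apply $R_b^0$ and $R_b^1$ to the first argument of $X$, and call the results $X^0,X^1:\Omega^{k-1}\to\mathcal S_+^N$. Define
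$$D=\delta^{-1/4}\big(\sqrt{X^1}-\sqrt{X^0}\big),\qquad X'=\begin{bmatrix}\sqrt{X^0}\\D\end{bmatrix}\begin{bmatrix}\sqrt{X^0}&D\end{bmatrix}\in\mathcal S_+^{2N}.$$
For $y\in\{0,1\}$,
$$X^y=\begin{bmatrix}I&\delta^{1/4}yI\end{bmatrix}X'\begin{bmatrix}I\\\delta^{1/4}yI\end{bmatrix}. \tag{16}$$
By (15),
$$\|X'\|_F=\|X^0+D^2\|_F\le\|X^0\|_F+\delta^{-1/2}\|X^1-X^0\|_F.$$
By (14), the root mean square of $\|X'\|_{L^2}$ over $b\in[0,1]^2$ is at most $(1+\sqrt{4\pi})\|X\|_{L^2}$. We may therefore fix $b^1$ with $\|X'\|_{L^2}\le5\|X\|_{L^2}$.

The function $X'$ is again bounded, Borel and positive semidefinite. Identity (16) is linear in $X'$, so it commutes with averaging over the other planes. Repeating the step $k$ times ends with a constant matrix $G\in\mathcal S_+^{2^kN}$ that has the stated properties. ∎

## C Upper Bounds on the Size of a Formulation

The following constructions are routine and are included for comparison with Theorem 3.1. Let $B$ be the perturbation ball, and let $D\subset B$ be a compact set that comes within $O(\eta)$ of every point of $B$.

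Replacing $B$ by $D$ changes each score by $O(\eta\sum_j|\alpha_j|)$. Comparison with the zero network shows that, in either problem, only networks with $\sum_j|\alpha_j|\le n/\beta$ matter. For $\beta\ge\epsilon$ and $\eta=c\epsilon^2$, the optimal value therefore changes by at most $\epsilon$.

**Any $p$.** Take for $D$ a grid of $O(\eta^{-d})$ points. The constraints on the scores become linear inequalities, and Theorem 2.1 gives $N(\epsilon)=O(\epsilon^{-2d})$.

**The cases $p\in\{1,\infty\}$.** Write $B=\{x:s_k(x)\ge0,\ k\in[M]\}$ with $s_k$ affine and $s_k(0)=1$. On $(1-\eta)B$, each $s_k$ lies in $[\eta,2]$. The hyperplanes $s_k=\eta(1+M^{-1/2})^j$, $j\ge0$, cut this set into $O(\log^d(1/\eta))$ cells. A cell containing a point $x_0$ lies in the Dikin ellipsoid
$$\Big\{x:\sum_k\big(s_k(x)/s_k(x_0)-1\big)^2\le1\Big\}\subset B.$$
Let $D$ be the union of these ellipsoids, one for each cell. Applying the S-procedure to each ellipsoid, as Kuelbs et al. (2024) do for a single ball, gives $N(\epsilon)=O(\log^d(1/\epsilon))$.
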